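# The price of limiting loops in minimum cost paths with relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal solution of the *minimum cost path problem with relays* (MCPPR) may have to pass several times through the same node. This paper determines how much is lost when at most $k$ visits per node are allowed. In undirected networks, for every $k\ge2$, the optimal cost grows by a factor of at most $\rho_k=2^{k-1}/(2^{k-1}-1)$, and this factor is attained. The bound can be met without increasing the relay cost. It follows that, in undirected networks with integer edge costs, every non-dominated point of the bicriteria problem with path cost $C$ can be reached with at most $2+\lfloor\log_2(C+1)\rfloor$ visits per node, which is best possible for every $C$. For fixed $k\ge 2$, $\rho_k$ is also the approximation threshold of the undirected problem with at most $k$ visits: every larger ratio is achievable in polynomial time, and no smaller one is, unless P = NP. For $k=1$, and in directed networks, the loss is unbounded.

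*Keywords:* Relays; Shortest path problem; Loops; Bicriteria optimization; Worst case analysis

## 1. Introduction

This paper studies how much a minimum cost path with relays gains from its loops. We work on an undirected network $(\mathcal N,\mathcal E)$ with $n$ nodes, an origin $s$ and a destination $t\ne s$. Parallel edges are allowed. Each edge $e$ has a cost $c_e\ge0$ and a weight $w_e\ge0$, which are the same in both directions. A relay at node $i$ costs $r_i\ge0$, with $r_s=r_t=0$.

A *path* goes from $s$ to $t$ and may repeat nodes and edges. Each occurrence of a node is a *visit*. Some visits, including the first and the last, are chosen as relays, and an intermediate relay at $i$ is written $\hat i$. A *segment* is the subpath between two consecutive relays. A path is *feasible* if no segment weighs more than a given bound $W>0$. Its path cost $c(p)$ counts every edge traversal, its relay cost is $r(p)$, and

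$$f(p)=c(p)+r(p).$$

The MCPPR asks for the minimum $f^*$ of $f$ over the feasible paths. Its bicriteria version, the BMCPPR, treats $c$ and $r$ as separate objectives.

Laporte and Pascoal [6] point out that, unlike a shortest path, an optimal path with relays can contain a loop. In their example, $\langle1,2,\hat3,2,4\rangle$, the path leaves node 2 to reach a cheap relay and then comes back. It is natural to ask how often such returns are needed, and what it costs to forbid them. Call a path a *$k$-path* if it visits no node more than $k$ times. The *$k$-MCPPR* asks for the minimum $f_k^*$ of $f$ over the feasible $k$-paths. We show that, for $k\ge2$, the worst case value of $f_k^*/f^*$ is exactly

$$\rho_k=\frac{2^{k-1}}{2^{k-1}-1},$$

that is, $2,\ 4/3,\ 8/7,\ 16/15,\dots$ Thus eight visits per node always come within 1% of the optimum, whatever the size of the network and the value of $W$.

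Earlier work has mostly either allowed all loops or forbidden them. The MCPPR arose in telecommunications network design [1]. Ref. [6] gives labeling algorithms for the MCPPR and the BMCPPR, and [11] treats the variant in which the weight is reset on arcs. Ref. [10] shows that optimal routes for electric vehicles may contain arbitrarily many cycles, and develops approximation algorithms. Finding a feasible path with no loops through given regenerators is NP-complete [5].

The closest result known to us is due to Leitner et al. [7]. For the undirected design problem, in which an edge is paid for only once, they show that a feasible connection need not visit a relay more than once or any other node more than twice. Applied to the edges and relays of an optimal path, this gives $f_2^*\le2f^*$, so the upper bound for $k=2$ is not claimed as new. We know of no earlier bound below 2 for any fixed $k$.

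Section 2 determines the worst case ratio. Section 3 gives conditions under which limiting the visits costs nothing in either criterion. Section 4 settles the approximation threshold of the $k$-MCPPR, and Section 5 concludes.

## 2. The minimum cost path problem with relays and bounded visits

Our main result is the following.

**Theorem 1.** *Let $k\ge2$ and let $p$ be a feasible path in an undirected network. There is a feasible $k$-path $q$ such that*

$$c(q)\le\rho_k\,c(p)\qquad\text{and}\qquad r(q)\le r(p).$$

*In particular $f_k^*\le\rho_kf^*$. For rational data, $q$ can be computed from $p$ in polynomial time.*

We first show that $\rho_k$ cannot be improved, since the example also suggests the proof.

### 2.1. A worst case network

For $k\ge1$, the network $G_k$ has nodes $v$ and $x_0=s,x_1,\dots,x_k,x_{k+1}=t$, and $W=2k+1$. A relay costs $2^{k-1}$ at $v$ and is free elsewhere. Every edge joins $v$ to some $x_h$, as follows.

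| Type | Other end | Weight | Cost |
|---|---|---|---|
| light | $x_h$, $1\le h<k$ | $h$ | $2^{k-1-h}$ |
| light | $x_k$ | $k$ | $0$ |
| heavy | $x_h$, $0\le h<k$ | $2k-h$ | $0$ |
| heavy | $t$ | $k+1$ | $0$ |

Let $p^*=\langle s,v,\hat x_1,v,\dots,v,\hat x_k,v,t\rangle$ enter $x_1,\dots,x_k$ by their light edges and leave $x_0,\dots,x_{k-1}$ by their heavy edges. Each of its $k+1$ segments weighs exactly $W$, and $f(p^*)=2^{k-1}-1$.

**Proposition 1.** *Every feasible path $q$ in $G_k$ with $f(q)<2^{k-1}$ contains all $k+1$ segments of $p^*$ as subpaths. Hence $f^*=2^{k-1}-1$ and $f_k^*\ge2^{k-1}$.*

**Proof.** There is no relay at $v$, and we may place a relay at every visit to a node $x_h$. Each segment then has two edges. They cannot both be heavy. For $h<k$, the heavy edge of $x_h$ can be combined only with the light edges of $x_1,\dots,x_{h+1}$.

A segment that enters $t$ starts with a light edge. Let $x_g$ be the origin of the first segment that starts with a light edge. Each earlier segment uses a heavy edge and then a light one, and raises the index by at most one. So $q$ has already used the first $g$ segments of $p^*$. If $g<k$, then

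$$c(q)\ge\sum_{h=1}^g2^{k-1-h}+2^{k-1-g}=2^{k-1},$$

a contradiction. Thus $g=k$. Having spent $2^{k-1}-1$, the path can use no further edge of positive cost, so it enters $t$ from $x_k$. □

For $k=1$ this gives $f^*=0<f_1^*$, so no finite ratio exists. The same holds for every $k$ in directed networks. Direct the heavy edges of $x_0,\dots,x_{k-1}$ towards $v$, keep the edge of $x_k$ in both directions, direct the other edges away from $v$, and set all arc costs to zero. Then $f(p^*)=0$, while a path with no relay at $v$ must visit all of $x_1,\dots,x_k$, and so visits $v$ at least $k+1$ times.

From now on $k\ge2$, and we put

$$\eta=\rho_k-1=\frac1{2^{k-1}-1}.$$

In $G_k$ one obtains a $k$-path by following $p^*$ to some $x_h$ with $1\le h<k$, turning back along the light edge, and going straight to $t$. If $h$ is chosen with probability $2^{h-1}\eta$, every edge of positive cost is used $1+\eta$ times on average. In a general network, such repairs at different nodes interfere, and applying them one after another could multiply the losses. We therefore treat all nodes at once, by a linear program over a family of modifications of $p$.

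### 2.2. Legs and routes

For a visit $h$, let $a_h$ be the weight since the last relay and $b_h$ the weight until the next one. Both are zero if the visit is a relay. If $g$ precedes $h$, both are visits to the same node, and $a_g+b_h\le W$, then the loop between them can be deleted. The merged visit is a relay if either of the two was. This preserves feasibility and increases neither cost.

We may thus assume that $p$ is *reduced*, meaning that no such deletion is possible. Then no segment repeats a node, and every relay node is visited only once. Hence $p$ has fewer than $n$ segments and fewer than $n^2$ edges.

We cut each segment at half the range, a device familiar from refueling models [4]. Choose an edge of the segment such that the parts before and after it each weigh at most $W/2$. Insert a new node, called a *tip*, into this traversal of the edge, and share the cost between the two halves. Give the halves the weights that make both parts of the segment weigh exactly $W/2$. Together they weigh at least as much as the original edge.

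The two parts of a segment are its *legs*. The first is *departing* and the second is *arriving*. The end of a leg that is a relay of $p$ is its *root*. Legs are ordered as $p$ traverses them. Repeated traversals of an edge are treated as separate copies, so that legs share no edges.

A tip lies on just two consecutive legs, and so does each root other than $s$ and $t$. Nodes that are neither roots nor tips are called *ordinary*. We picture each leg with its root at the bottom, and use the words *above*, *below*, *ascend* and *descend* accordingly. For a node $v$ on a leg $L$, let $d_L(v)\le W/2$ be the weight of the part of $L$ below $v$.

**Lemma 1.** *Let an ordinary node $v$ lie on legs $L<F$. If $d_L(v)\le d_F(v)$, then $L$ is arriving. If $d_F(v)\le d_L(v)$, then $F$ is departing.*

**Proof.** Let $g$ and $h$ be the visits of $p$ to $v$ on $L$ and on $F$. Whatever the type of $F$, we have $b_h\le W-d_F(v)$. If $L$ is departing, then $a_g=d_L(v)$. So $d_L(v)\le d_F(v)$ would give $a_g+b_h\le W$, although $p$ is reduced. The second statement follows by reversing $p$. □

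A *route* is an increasing sequence of legs, from the first leg to the last, with a *transfer* between each two consecutive members. A transfer consists of a node $u$ common to the two legs and a choice of *anchors*:

- if $u$ is ordinary, exactly one of the two legs is the anchor, and it must be one on which $d(u)$ is smallest;
- if $u$ is a root, both legs are anchors;
- if $u$ is a tip, neither is.

Each leg of a route has an *entry* transfer and an *exit* transfer, which together form the *contact* of the route with that leg. We regard $s$ as the entry of the first leg and $t$ as the exit of the last, with these legs as anchors.

The entry of an arriving leg, or the exit of a departing leg, is called its *outer* transfer. The other one is its *inner* transfer. By Lemma 1, a leg is never an anchor of its outer transfer. A contact is *anchored* if the leg is an anchor of its inner transfer.

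A route determines a path. On an anchored contact, the path descends from the entry to the root, uses the relay there, and ascends to the exit. On an unanchored contact, it goes directly along the leg from the entry to the exit.

To control the weight, we assign a *level* to both ends of each edge traversal. The level at a node $v$ of $L$ is $d_L(v)$ when ascending and $W-d_L(v)$ when descending. In either direction it rises by the weight of the edge traversed.

**Lemma 2.** *In the path of a route, the arrival level is at most the departure level at every visit that is not a relay. The path is feasible in the original network, visits each root and each tip at most once, and has relay cost at most $r(p)$.*

**Proof.** Consider a transfer from $L$ to $F$ at a node $u$ that is not a root. Give it the value $d_L(u)$ if $L$ is the anchor, $W-d_F(u)$ if $F$ is the anchor, and $W/2$ if $u$ is a tip. For both legs, this value lies between $d(u)$ and $W-d(u)$. So on an anchored contact, the sequence of values and levels decreases only at the relay. On an unanchored contact, the entry has value at most $d$ at its node, and the exit has value at least $W-d$ at its node. So the sequence does not decrease, whether the path ascends, descends or stays in place.

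This proves the first statement. Since levels lie in $[0,W]$, each segment weighs at most $W$.

A tip is visited only as the transfer between its two legs. The two halves of its edge are then traversed consecutively, so the path lies in the original network. A root is visited only by anchored contacts. If both of its legs have contacts, these share their inner transfer, and both are anchored only if that transfer is at the root. Thus each root is visited at most once, and the bound on the relay cost follows. □

We now *trim* the path of a route $P$. Whenever the arrival level at a visit to an ordinary node is at most the departure level at a later visit to that node, we delete the loop between them. The remaining traversals keep their legs and levels. Levels still decrease only at relays, so the path stays feasible. Let $q_P$ be a path obtained when no further deletion is possible.

Next we define the *load* $\ell_e(P)$ of a route on an edge $e$ of a leg $L$.

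- If $P$ has no contact with $L$, the load is 0.
- If the contact is anchored, the load is 2 below the inner transfer and 1 above it.
- If the contact is unanchored, the load is 0 below the lower of its two transfers and 1 above it.

The path of $P$ traverses $e$ at most $\ell_e(P)$ times. Some edges that it does not traverse are also charged, and this is what makes the exchanges below possible. Three facts are immediate:

- every edge above an edge of positive load has positive load;
- every edge above a node through which the contact passes has positive load;
- every edge below an edge of load 2 has load 2.

**Lemma 3.** *Let $P$ and $Q$ be routes, possibly equal.*

(a) *Suppose both have a contact with $L$. Following $P$ up to its entry into $L$, and $Q$ from its exit from $L$, gives a route. Its load on each edge $e$ of $L$ is at most $\max\{\ell_e(P),\ell_e(Q)\}$.*

(b) *Let an ordinary node $v$ lie on legs $L<F$ with $d_L(v)\le d_F(v)$. Suppose $Q$ has a contact with $L$, and $P$ passes through $v$ on $F$. Follow $Q$ up to its entry into $L$, transfer to $F$ at $v$ with anchor $L$, and follow $P$ from its exit from $F$. This gives a route whose load on $L$ is 2 below $v$ and 1 above $v$, and whose loads on $F$ are at most those of $P$.*

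**Proof.** Both sequences satisfy the definition of a route, and the loads on $L$ in (b) hold by definition. Consider the new contact with $L$ in (a), or with $F$ in (b). If it is anchored, it inherits its inner transfer, and hence its loads, from $P$ or $Q$ in (a), and from $P$ in (b). Otherwise its load is 1 above its lower transfer and 0 below. The node of that transfer is passed on this leg by $P$ or $Q$ in (a), and by $P$ in (b). That route has positive load on all edges above the node. □

All these definitions are symmetric under reversal of $p$, which exchanges departing and arriving legs and replaces each level $\lambda$ by $W-\lambda$. In particular, Lemma 3(b) has a mirror image.

### 2.3. A linear program over the routes

Let $T$ be the total number of edges in the legs. The *size* of a contact is

$$(4T+1)+\#\{\text{edges of the leg with positive load}\}+\#\{\text{edges below the outer transfer}\}.$$

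Let $\Phi(P)$ be the total size of the contacts of $P$. The last two terms add up to at most $2T$ over a route. Hence, when one or two routes are replaced by equally many routes with fewer contacts in total, the sum of $\Phi$ decreases.

Consider the linear program

$$\min\sum_P\Phi(P)\,y_P\quad\text{subject to}\quad\sum_Py_P=1,\quad\sum_P\ell_e(P)\,y_P\le1+\eta\ \text{ for all }e,\quad y\ge0.\tag{1}$$

It is feasible, because $p$ is the path of a route with all loads equal to 1.

**Theorem 2.** *If $y$ is an optimal solution of* (1) *and $y_P>0$, then $q_P$ is a $k$-path.*

**Proof.** Call an edge *tight* if its constraint in (1) holds with equality. Suppose that $q_P$ visits a node $v$ at least $k+1$ times. By Lemma 2, $v$ is ordinary. We shall find $k-1$ tight edges, and show that the routes with load 2 on them use up all of $y$ and leave nothing for $P$.

*Step 1: ordering the visits.* Number $k+1$ of the visits in the order of the path. Let $\alpha_h$ and $\beta_h$ be the arrival and departure levels of visit $h$. Since $q_P$ is trimmed,

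$$\alpha_h\le\beta_h,\qquad\alpha_g>\beta_h\quad\text{for }g<h.\tag{2}$$

Represent visit $h$ by its departing traversal if $\beta_h>W/2$, and by its arriving traversal otherwise. Let $L(h)$ be the leg of this traversal and $\lambda_h$ its level at $v$. Then

$$\lambda_1>\dots>\lambda_{k+1},\qquad L(1)\le\dots\le L(k+1).$$

If $\lambda_h>W/2$, the representative descends from $v$. If $\lambda_h<W/2$, it ascends to $v$. We use only these properties of the choice, and they are symmetric under reversal.

Put $\delta_h=d_{L(h)}(v)=\min\{\lambda_h,W-\lambda_h\}$. On any interval of indices, the minimum of $\delta$ is attained at an end. Start with $\{1,\dots,k+1\}$ and, in rounds $i=1,\dots,k-1$, remove an end at which $\delta$ is minimum. Let $L_i$ be the leg of the visit removed in round $i$. Let $F_i$ be the leg of the visit at the opposite end in that round.

Suppose round $i$ removes the left end $h$. The interval also contains $h+1$ and $h+2$. We claim that

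$$\lambda_h>W/2\qquad\text{and}\qquad L_i<L(h+1)\le F_i.\tag{3}$$

Indeed, $\lambda_h\le W/2$ would give $\delta_{h+1}<\delta_h$. Also, $L(h)=L(h+1)$ would give $\lambda_{h+1}=\delta_h$, and so $\delta_{h+2}<\delta_h$. Both contradict the choice of $h$.

Since $d_{L_i}(v)\le d_{F_i}(v)$, the leg $L_i$ is arriving, and Lemma 3(b) applies to $L_i$, $F_i$ and $v$. Symmetrically, if round $i$ removes the right end, then $L_i$ is departing and $P$ ascends to $v$ on it. In Steps 2 and 3 we assume, by symmetry, that round $i$ removes the left end $h$.

*Step 2: each $L_i$ has a tight edge below $v$.* Write $L=L_i$ and $F=F_i$, and let $P'$ be given by Lemma 3(b) with $Q=P$. We claim that $\Phi(P')<\Phi(P)$. This is clear if $P$ has a contact strictly between $L$ and $F$.

Otherwise $P$ transfers directly from $L$ to $F$ at some node $u$, and $L(h+1)=L(h+2)=F$. Therefore

$$\lambda_{h+1}=W-d_F(v)>\lambda_{h+2}=d_F(v),\qquad d_L(v)<d_F(v),$$

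where the last inequality follows from $\lambda_h>\lambda_{h+1}$. The path of $P$ moves in both directions on $F$, so its contact with $F$ is anchored. It descends from $v$, so $u$ is $v$ or lies above $v$ on $F$. Thus $u$ is not a root. It is not a tip either, being the exit of an arriving leg.

If $F$ were the anchor at $u$, the contact with $L$ would be unanchored and would descend from $v$ to $u$. This would give

$$d_F(u)\le d_L(u)\le d_L(v)<d_F(v)\le d_F(u),$$

which is impossible. Hence $L$ is the anchor. The contact with $F$ is then anchored at its exit, and $u$ is its outer transfer.

Suppose $u=v$. Between the representatives of visits $h$ and $h+1$, the path of $P$ then arrives at $v$ only once, ascending $L$. So $\alpha_{h+1}=d_L(v)<\lambda_{h+2}\le\beta_{h+2}$, contrary to (2). Thus $u$ is strictly above $v$ on $F$. Passing to $P'$ lowers the outer transfer on $F$ and changes no other term of $\Phi$. This proves the claim.

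The loads of $P'$ exceed those of $P$ only on edges of $L_i$ below $v$ on which $P$ has load less than 2. One of these edges is tight, since otherwise moving a small amount of $y$ from $P$ to $P'$ would improve (1). Let $e_i$ be the highest tight edge of $L_i$ below $v$. Then $\ell_{e_i}(P)<2$, because load 2 on $e_i$ would imply load 2 on every lower edge.

Among the routes $Q$ with $y_Q>0$, let $D_i$ be the set of those with load 2 on $e_i$, and $Z_i$ the set of those with load 0. Writing $y(\cdot)$ for the total value of a set of routes, we have

$$y(D_i)=\eta+y(Z_i),\qquad P\notin D_i.\tag{4}$$

*Step 3: $D_i\subseteq Z_j$ whenever $i<j$.* Suppose that $Q\in D_i$ has positive load on $e_j$. By (3), $L_i<L_j\le F_i$. Use Lemma 3 to form two routes:

- $Q'$ follows $Q$ to $L_i$, transfers at $v$ to $F_i$, and continues as $P$;
- $P'$ follows $P$ to $L_j$ and continues as $Q$.

We compare the pair $P',Q'$ with the pair $P,Q$. On legs other than $L_i$, $L_j$ and $F_i$, contacts are only kept, exchanged or dropped.

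On $L_i$, the route $P'$ has the contact of $P$. The contacts of $Q$ and $Q'$ are both anchored and have the same entry, so they have the same size. The load of $Q'$ exceeds that of $Q$ only on edges above $e_i$ and below $v$, and none of these is tight. For the remaining legs there are two cases.

1. Suppose $L_j<F_i$. On $F_i$, the route $P'$ has the contact of $Q$, if there is one, and the loads of $Q'$ are at most those of $P$. On $L_j$, two contacts are replaced by one, and the total load does not increase by Lemma 3(a). The number of contacts decreases, and so does the sum of $\Phi$.

2. Suppose $L_j=F_i$. Round $j$ removes a right end, since otherwise (3) would give $L_j<F_j\le F_i$. So $L_j$ is departing, and $P$ ascends to $v$ on it and exits at or above $v$. The load of $Q'$ on $L_j$ is therefore 1 above $v$ and 0 below.

   Both $P$ and $Q$ have positive load on the edge just below $v$ and on all higher edges. For $P$ this holds because it traverses that edge, and for $Q$ because $e_j$ lies below $v$. Hence, on $L_j$,
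   $$\ell_e(P')\le\max\{\ell_e(P),\ell_e(Q)\},\qquad\ell_e(Q')\le\min\{\ell_e(P),\ell_e(Q)\}.$$
   So on each edge, neither the total load nor the number of routes with positive load increases. The latter drops on the edge just below $v$. The outer transfers on $L_j$ are its exits, and these are merely exchanged. Again the sum of $\Phi$ decreases.

In both cases, moving the same small amount of $y$ from each of $P,Q$ to each of $P',Q'$ keeps (1) feasible and lowers its objective. This contradiction proves the inclusion.

*Step 4: counting.* By Step 3, the sets $D_1,\dots,D_{k-1}$ are pairwise disjoint. Together with (4), this gives

$$y(D_j)\ge\eta+\sum_{i<j}y(D_i).$$

By induction $y(D_j)\ge2^{j-1}\eta$, so

$$\sum_{j=1}^{k-1}y(D_j)\ge(2^{k-1}-1)\,\eta=1.$$

But $P$ belongs to none of these sets, and $y_P>0$. This contradicts $\sum_Qy_Q=1$. □

The construction is summarized in Algorithm 1.

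**Algorithm 1.** *Conversion of a feasible path into a $k$-path*

1. Delete loops from $p$ until it is reduced. If it is a $k$-path, return it.
2. Cut the segments of $p$ into legs.
3. Compute an optimal solution $y$ of (1).
4. Among the paths $q_P$ with $y_P>0$, return one of least path cost.

**Proof of Theorem 1.** By Lemma 2 and Theorem 2, each candidate in line 4 is a feasible $k$-path with relay cost at most $r(p)$. Moreover,

$$\sum_Py_P\,c(q_P)\le\sum_ec_e\sum_Py_P\,\ell_e(P)\le(1+\eta)\,c(p),$$

where $e$ ranges over the edges of the legs. So the cheapest candidate has path cost at most $\rho_kc(p)$.

For the running time, note that the algorithm stops in line 1 if $k\ge n$. Otherwise, form the acyclic network whose vertices are the possible transfers and whose arcs are the possible contacts. It has polynomial size, and its paths from source to sink are exactly the routes. Both $\Phi$ and the loads are sums over contacts. Thus (1) is a unit flow problem with $T$ linear side constraints, which can be solved in polynomial time. Decomposing an optimal flow into paths gives an optimal $y$ with polynomially many positive entries. □

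The costs do not appear in (1), so one set of candidates serves all non-negative cost functions.

## 3. The bicriteria problem with bounded visits

Theorem 1 does not increase the relay cost, so it applies to every efficient solution of the BMCPPR. With integer edge costs it also gives the exact number of visits needed to avoid any loss.

**Theorem 3.** *Consider an undirected network with integer edge costs, and a feasible path $p$ with $c(p)=C$. There is a feasible path $q$ with $c(q)\le C$ and $r(q)\le r(p)$ that visits each node at most*

$$2+\lfloor\log_2(C+1)\rfloor$$

*times. For every integer $C\ge0$, there is such a network in which $f^*=C$, every optimal path has path cost $C$, and every optimal path visits some node at least this many times.*

**Proof.** Let $k=2+\lfloor\log_2(C+1)\rfloor$. Then $C<2^{k-1}-1$, so Theorem 1 gives $c(q)<C+1$. By integrality, $c(q)\le C$.

For the second statement, take $G_{k-1}$. Join a new origin to $x_0$ by an edge of weight zero and cost $C-(2^{k-2}-1)\ge0$. By Proposition 1, the optimum is $C$, and every optimal path has path cost $C$ and visits $v$ at least $k$ times. □

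In applications, cost and weight are often nearly proportional. The number of visits can then be bounded independently of their magnitude.

**Proposition 2.** *Let $k\ge2$. Suppose the network is undirected and, for some $\gamma>0$, every edge satisfies $\gamma w_e\le c_e\le(2^k-1)\gamma w_e$. Then every feasible path $p$ can be replaced by a feasible $k$-path without increasing $c$ or $r$.*

**Proof.** Scale the costs so that $\gamma=1$. Among the feasible paths that are no worse than $p$ in both criteria, take a reduced one with the fewest relays. Suppose it has visits $1,\dots,k+1$ to one node. For $g<h$ we have $a_g+b_h>W$, whereas $a_h+b_h\le W$ for every $h$. So the $a_h$ decrease, the $b_h$ increase, and any two of the visits are separated by a relay.

Let $\mu=\min\{b_1,a_{k+1}\}$, the least of all these weights. Let $C(g,h)$ be the path cost between visits $g$ and $h$. We show by induction on $h-g$ that

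$$C(g,h)\ge(2^{h-g+1}-2)\,\mu.$$

For $h=g+1$, this follows from $C(g,h)\ge b_g+a_h$.

For $h\ge g+2$, assume by symmetry that $b_g\le a_h$, and let $\sigma$ be the subpath from visit $g$ to the next relay. Replace the loop from $g$ to $h$ by $\sigma$ followed by its reverse. The result is feasible, since $b_g+b_h\le W$, and it uses a proper subset of the relays. It must therefore have a larger path cost, so

$$2c(\sigma)>C(g,h)\ge c(\sigma)+\mu+C(g+1,h).$$

By the induction hypothesis, $c(\sigma)>(2^{h-g}-1)\mu$, and the bound on $C(g,h)$ follows.

For $g=1$ and $h=k+1$, the subpath $\sigma$ has weight $\mu$ and cost greater than $(2^k-1)\mu$. This contradicts the assumption on the edges. □

For instance, two visits per node suffice for every non-dominated point when the cost per unit of weight varies by a factor of at most 3. Three visits suffice when it varies by a factor of at most 7.

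## 4. Computational complexity

Theorem 1 compares a $k$-path with the unrestricted optimum. An algorithm that only has to compete with the best $k$-path might be expected to achieve a better ratio. Unless P = NP, this is not possible in polynomial time.

We use two known results. First, for non-negative rational costs and weights and any $\varepsilon>0$, the weight constrained shortest path problem admits a fully polynomial approximation scheme [3,9]. Given two nodes, it finds a connection of weight at most $W$, if there is one, whose cost is at most $1+\varepsilon$ times the least possible. Second, PARTITION is NP-complete [2]: given positive integers $z_1,\dots,z_N$ with sum $2A$, decide whether some of them sum to $A$. Encoding it by paths that compete for nodes is a standard idea in min-max disjoint path problems; see [8].

**Theorem 4.** *Fix $k\ge2$, and consider the $k$-MCPPR on undirected networks with rational data. For every $\varepsilon>0$, it can be approximated within $(1+\varepsilon)\rho_k$ in time polynomial in the input size and $1/\varepsilon$. It is NP-hard to approximate within any factor smaller than $\rho_k$.*

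**Proof.** Apply the approximation scheme to every ordered pair of nodes $(i,j)$. If a connection is found, create an arc $(i,j)$ whose length is its cost plus $r_j$. This is the usual auxiliary network on the relays; see, e.g., [11]. A shortest path from $s$ to $t$ in it yields a feasible path $p$ with $f(p)\le(1+\varepsilon)f^*$. Since $f^*\le f_k^*$, Theorem 1 gives the first statement.

For the second, take an instance of PARTITION with $N\ge2$, put $B=4A+1$, and modify $G_k$ as follows.

1. Replace $v$ by $N$ layers, each consisting of a *free* node and a *toll* node, both with relay cost $2^{k-1}$. Join consecutive layers by all four edges, with zero cost and weight.
2. Replace each edge between $v$ and $x_h$ by two copies. They join $x_h$ to the two nodes of the first layer if $h$ is even, and of the last layer if $h$ is odd.
3. Multiply all weights by $B$, and replace the bound $W=2k+1$ by $BW$. Subtract $2A$ from the weight of each edge at $s$ or $t$.
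4. For each $i$, add $z_i$ to the weight of every edge at the toll node of layer $i$. Passing through this node thus adds $2z_i$.

Suppose $\sum_{i\in I}z_i=A$. Follow $p^*$, crossing all the layers in each of its $k+1$ segments. The first segment uses the toll nodes of the layers in $I$, and the last uses those of the other layers. All remaining crossings use free nodes. Every segment weighs $BW$, and every free node is visited $k$ times. Hence $f_k^*\le2^{k-1}-1$.

Conversely, let $q$ be a feasible $k$-path with $f(q)<2^{k-1}$. It has no relay in the layers, and we may place a relay at every visit to a node $x_h$. A segment whose first and last edges together weigh more than $W$ in $G_k$ now weighs at least $B(W+1)-4A>BW$. The proof of Proposition 1 therefore applies. For $h=1,\dots,k+1$, it shows that $q$ has a segment from $x_{h-1}$ to $x_h$ whose first and last edges are copies of those used by $p^*$.

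Each of these segments crosses every layer. The $k-1$ middle ones have no spare weight, so each visits every free node. Since $q$ is a $k$-path, in each layer the first or the last segment uses the toll node. Each of these two segments has spare weight $2A$, and the tolls of all the layers add up to $4A$. So the layers in which the first segment uses the toll node form a solution of PARTITION.

It is thus NP-hard to distinguish $f_k^*\le2^{k-1}-1$ from $f_k^*\ge2^{k-1}$. The ratio of these two values is $\rho_k$. □

## 5. Conclusions

In an undirected network, allowing at most $k\ge2$ visits per node raises the minimum cost of a path with relays by a factor of exactly $2^{k-1}/(2^{k-1}-1)$ in the worst case. Each additional visit therefore at least halves the largest possible relative loss. The same factor is the approximation threshold of the restricted problem unless P = NP. For integer edge costs, it yields a sharp logarithmic bound on the number of visits that an optimal path needs.

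Two questions remain. The reduction in Section 4 uses large weights, so a better approximation ratio may be possible when the weights are integers and $W$ is polynomially bounded. Also, Algorithm 1 solves a linear program, and a labeling procedure with the same guarantee would be more useful in practice.

## References

[1] Cabral EA, Erkut E, Laporte G, Patterson RA. The network design problem with relays. European Journal of Operational Research 2007;180:834–44.

[2] Garey MR, Johnson DS. Computers and intractability: a guide to the theory of NP-completeness. San Francisco: Freeman; 1979.

[3] Hassin R. Approximation schemes for the restricted shortest path problem. Mathematics of Operations Research 1992;17:36–42.

[4] Kuby M, Lim S. The flow-refueling location problem for alternative-fuel vehicles. Socio-Economic Planning Sciences 2005;39:125–45.

[5] Kuipers FA, Beshir AA, Orda A, Van Mieghem P. Impairment-aware path selection and regenerator placement in translucent optical networks. In: Proceedings of the 18th IEEE International Conference on Network Protocols, 2010.

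[6] Laporte G, Pascoal MMB. Minimum cost path problems with relays. Computers & Operations Research 2011;38:165–73.

[7] Leitner M, Ljubić I, Riedler M, Ruthmair M. Exact approaches for network design problems with relays. INFORMS Journal on Computing 2019;31:171–92.

[8] Li C-L, McCormick ST, Simchi-Levi D. The complexity of finding two disjoint paths with min-max objective function. Discrete Applied Mathematics 1990;26:105–15.

[9] Lorenz DH, Raz D. A simple efficient approximation scheme for the restricted shortest path problem. Operations Research Letters 2001;28:213–9.

[10] Merting S, Schwan C, Strehler M. Routing of electric vehicles: constrained shortest path problems with resource recovering nodes. In: Proceedings of ATMOS 2015, OASIcs, vol. 48, 2015. p. 29–41.

[11] Smith OJ, Boland N, Waterer H. Solving shortest path problems with a weight constraint and replenishment arcs. Computers & Operations Research 2012;39:964–84.
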